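\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A SHORT PROOF OF THE CONDITIONAL SOJOURN TIME ASYMPTOTICS FOR THE $M/M/1$-PS QUEUE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Zhen and Knessl found asymptotic formulas for the sojourn time density in the stationary $M/M/1$ processor sharing queue, conditioned on the service requirement. We give a short proof, based on writing the density as the integral of a finite geometric sum around a circle of arbitrary radius. For a fixed traffic intensity $\rho<1$, their four regimes follow from three choices of the radius. A monotonicity argument replaces their numerical location of the dominant pole. The same formula proves their heavy traffic theorem, with one misprint corrected and two formal expressions given a precise meaning. The results are uniform when the scaled variables stay in compact subsets of their open ranges.
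\end{abstract}

\section{Introduction}

Under processor sharing (PS), a server divides its capacity equally among the customers present. The discipline goes back to Kleinrock's work on time-shared computers \cite{KL}. Let $\mathbf V(x)$ be the steady state sojourn time of a customer who needs $x$ units of service, and let $p(t|x)$ be the density of the absolutely continuous part of its law. For the $M/M/1$-PS queue, the Laplace transform of $\mathbf V(x)$ was computed by Coffman, Muntz and Trotter \cite{CMT}.

Zhen and Knessl \cite{ZK} used this transform to expand $p(t|x)$ in four regimes with a fixed traffic intensity $\rho<1$, and in six regimes with $\rho\uparrow1$. Their formulas connect the heavy traffic results of Morrison \cite{MO} with the tail formula of Flatto \cite{FL}. The derivations in \cite{ZK} are sketches. They approximate the integrand of a Bromwich integral separately in each regime, and for fixed $x$ they identify the dominant pole numerically. Completing them is awkward. The law of $\mathbf V(x)$ has atoms, so the integrand does not decay, and the transform has infinitely many poles.

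In this paper we invert the transform first and take limits afterwards. The transform is a geometric series whose $n$th term is delayed by $(n+1)x$. Only finitely many terms contribute at time $t$, and each is an integral around a circle (Lemma \ref{inv}). A single inequality, (\ref{bound}), then controls the first three regimes of \cite{ZK}. The fourth needs only the residue theorem on a bounded domain and the monotonicity of an elementary function (Lemma \ref{pole}). The heavy traffic theorem takes one further lemma. The transform of \cite{CMT} is the only result on queues that we assume.

Several ingredients are borrowed. Expanding a transform in delayed terms is the classical treatment of reflections on a transmission line \cite{CJ}. The conformal map and its symmetry, the position of the saddle point, the use of Poisson summation and the substitution leading to parabolic cylinder functions all appear in \cite{ZK}. Geometric series are also used there, after passing to the limit.

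Among related work, Egorova and Zwart \cite{EZ} used branching processes to obtain the exact exponential asymptotics of $\Pr[\mathbf V(x)>t]$ for fixed $x$. This is the integrated form of our fourth regime. The formulas of \cite{ZK} were extended to the $M/G/1$-PS queue in \cite{ZK2}, where another form of the fixed $x$ result is attributed to Yashkov. We know of no earlier complete proof of either theorem of \cite{ZK}.

Section 2 states the two theorems. Sections 3 and 4 prove them, and section 5 comments on the method.

\section{Summary of results}

Let the service rate be $1$ and the arrival rate be $\rho\in(0,1)$. Put
\[
q=\sqrt\rho,\qquad \kappa=\frac{1+q}{1-q},\qquad s=q\Big(z+\frac1z\Big)-1-\rho .
\]
The map $z\mapsto s$ takes $0<|z|<1$ conformally onto the complement of $J=[-(1+q)^2,-(1-q)^2]$. The result of \cite{CMT} is that, for $s>0$,
\begin{equation}\label{L}
L(s)=\mathbf E[e^{-s\mathbf V(x)}]=\frac{(1-\rho)(1-z^2)\,e^{x-qx/z}}{(1-qz)^2\,(1-R)},
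\qquad R=B^2e^{qx(z-1/z)},\qquad B=\frac{z-q}{1-qz}.
\end{equation}
(The variable $r$ of \cite{ZK} is $z/q$.)

Throughout, a variable described as $O(1)$ stays in a compact subset of $(0,\infty)$, and ``$1<t/x<\infty$'' means that $t/x$ stays in a compact subset of $(1,\infty)$. The results are uniform on such sets. We use the right-continuous version of $p(t|x)$. The modified Bessel and parabolic cylinder functions are denoted by $I_1$ and $D_k$.

\begin{theorem}\label{th1}
Let $\rho\in(0,1)$ be fixed.
\begin{enumerate}
\item If $x\to\infty$ with $t>x$ and $x(t-x)$ bounded, then
\begin{equation}\label{c1}
p(t|x)\sim(1-\rho)\sqrt{\frac{\rho x}{t-x}}\;e^{-\rho x}I_1\big(2\sqrt{\rho x(t-x)}\big).
\end{equation}

\item If $x\to\infty$ with $1<t/x<\infty$, then
\begin{equation}\label{c2}
p(t|x)\sim\frac{(1-\rho)\sqrt q\;\exp\{x-(1+\rho)t+2q\sqrt{t(t-x)}\}}
{2\sqrt{\pi x}\,[(t/x)(t/x-1)]^{3/4}\big[\sqrt{t/x}-q\sqrt{t/x-1}\big]^2}.
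\end{equation}

\item If $x\to\infty$ with $a=t/x^2=O(1)$, and $M=e^{(1-q)x-(1-q)^2t}$, then
\begin{align}
p(t|x)&\sim\frac{\kappa M}{2\sqrt{\pi q}\,a^{5/2}x^3}\sum_{n=0}^\infty\big[(2n+1)^2q-2a\big]e^{-(2n+1)^2q/(4a)}\label{c3a}\\
&=\frac{2\pi^2\kappa M}{\rho x^3}\sum_{m=1}^\infty(-1)^{m+1}m^2e^{-\pi^2m^2a/q}.\label{c3b}
\end{align}

\item If $x=O(1)$ and $t\to\infty$, then $p(t|x)\sim F(x)e^{r_*(x)t}$. For $x\ne x_*=1/(q\kappa)$ we have $r_*(x)=2q\cos v-1-\rho$ and $F(x)=G(v)$, where
\begin{equation}\label{G}
G(v)=\frac{2q(1-\rho)\sin^2v\;e^{(1-q\cos v)x}}{1-\rho+qx(1+\rho-2q\cos v)\cos v}.
\end{equation}
If $x>x_*$, then $v=v(x)$ is the smallest positive root of
\begin{equation}\label{rootv}
\Big(\frac{1-qe^{-iv}}{q-e^{-iv}}\Big)^2=e^{-2iqx\sin v}.
\end{equation}
If $x<x_*$, then $v=\pi+iu$, where $u=u(x)$ is the unique positive root of
\begin{equation}\label{rootu}
\Big(\frac{1+qe^{-u}}{q+e^{-u}}\Big)^2=e^{2qx\sinh u}.
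\end{equation}
At the transition, $r_*(x_*)=-(1+q)^2$ and $F(x_*)=6q(1+q)^2e^{1/q-1}/(1+4q+\rho)$.
As $x\to\infty$,
\begin{equation}\label{rlarge}
r_*(x)=-(1-q)^2-\frac{\pi^2}{qx^2}+\frac{2\pi^2\kappa}{\rho x^3}+O(x^{-4}).
\end{equation}
As $x\to0^+$, with $\ell=-\log\rho$,
\begin{equation}\label{rsmall}
r_*(x)=-\frac\ell x-1-\rho+\frac{2(1-\rho)}\ell
-\Big[\frac{2\rho}\ell+\frac{1-\rho^2}{\ell^2}-\frac{4(1-\rho)^2}{\ell^3}\Big]x+O(x^2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Let $\epsilon=1-\rho\to0^+$, and write $t=T/\epsilon$ and $x=X/\epsilon$.
\begin{enumerate}
\item If $x,t=O(1)$ and $t>x$, then $p(t|x)\sim\epsilon\,p_0(t|x)$. Here $p_0$ is the density of the absolutely continuous part of the measure with Laplace transform
\begin{equation}\label{h1}
\frac{(1-r_0^2)\,e^{-(s+1-r_0)x}}{(1-r_0)^2\big(1-e^{-x(1-r_0^2)/r_0}\big)},\qquad r_0=\tfrac12\big(s+2-\sqrt{s^2+4s}\big).
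\end{equation}

\item If $x,T=O(1)$, then
\begin{equation}\label{h2}
p(t|x)=\frac\epsilon xe^{-T/x}-\frac{x+3}6\Big[\delta(T)-\frac{2x-T}{x^2}e^{-T/x}\Big]\epsilon^2+O(\epsilon^3).
\end{equation}
The term $\delta(T)$ vanishes for $T>0$. With it included, the integral of the explicit terms over $0\le t\le T/\epsilon$ is $\Pr[\mathbf V(x)\le T/\epsilon]+O(\epsilon^2)$.

\item If $X=O(1)$ and $T_*=(T-X)/\epsilon^2$ is positive and bounded, then
\[
p(t|x)\sim e^{X-X/\epsilon}\sqrt{X/T_*}\;I_1\big(2\sqrt{XT_*}\big).
\]

\item If $X=O(1)$ and $1<T/X<\infty$, then, with $U=\sqrt{T(T-X)}$,
\[
p(t|x)\sim\frac{\epsilon^{3/2}(\sqrt T+\sqrt{T-X})^2}{2\sqrt\pi\,U^{3/2}}\exp\Big\{T-U+\frac{2U+X-2T}\epsilon\Big\}.
\]

\item If $X=\sqrt\epsilon\,Z$ and $Z,T=O(1)$, then
\begin{equation}\label{h5}
p(t|x)\sim\frac{2\epsilon^{3/2}}{\sqrt{\pi T}}\sum_{n=0}^\infty e^{-(2n+1)^2Z^2/(4T)}
=\frac{\epsilon^{3/2}}Z\Big[1+2\sum_{m=1}^\infty(-1)^me^{-\pi^2m^2T/Z^2}\Big].
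\end{equation}

\item If $T=\Theta/\epsilon$ and $X,\Theta=O(1)$, then $p(t|x)\sim\epsilon^2f$, where $f$ has the following three forms.
\begin{enumerate}
\item With $Br$ a vertical line in $\Re\xi>0$,
\[
f=\frac1{2\pi i}\int_{Br}e^{(\xi-1/4)\Theta}H(\xi)\,d\xi,\qquad
H(\xi)=\frac{8\sqrt\xi\,e^{X/2-X\sqrt\xi}}{(1+2\sqrt\xi)^2-(1-2\sqrt\xi)^2e^{-2X\sqrt\xi}}.
\]
\item With $h=\sqrt{2\Theta}$ and $z_n=[(2n+1)X+\Theta]/h$,
\[
f=\sum_{n=0}^\infty\frac{e^{(n+1)X-z_n^2/4}}{\sqrt{2\pi}}\sum_{l=0}^{2n}\binom{2n}l(-h)^l
\Big[\frac4hD_{-l}-4D_{-l-1}+hD_{-l-2}\Big](z_n).
\]
\item With $\nu_m$ the positive root of $X\nu+2\arctan2\nu=m\pi$,
\[
f=\sum_{m=1}^\infty\widetilde F_me^{-(\nu_m^2+1/4)\Theta},\qquad
\widetilde F_m=\frac{(-1)^{m+1}8\nu_m^2e^{X/2}}{(4\nu_m^2+1)X+4}.
\]
\end{enumerate}
For each $m$, the corresponding pole of $L$ is $\epsilon^2\widetilde r_m$, where
\begin{equation}\label{rtilde}
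\widetilde r_m=-(\nu_m^2+\tfrac14)(1+\tfrac\epsilon2)+O(\epsilon^2).
\end{equation}
If instead $\Theta=\sigma/\epsilon$ and $X,\sigma=O(1)$, then $p(t|x)\sim\epsilon^2\widetilde F_1e^{\widetilde r_1\sigma/\epsilon}$.
\end{enumerate}
\end{theorem}

These are Theorems 2.1 and 2.2 of \cite{ZK}. The last exponent in (\ref{h5}) is misprinted there, with $Z$ for $Z^2$. We have also said how to read $\delta(T)$, and how to read $p_0$, which is written there as a divergent Bromwich integral.

Our amplitudes are shorter than those in \cite{ZK}, but equal to them. The expression for $F$ there is (\ref{G}) multiplied by
\begin{equation}\label{extra}
\frac{(1-\rho)\sin v\,\sin(qx\sin v)+[2q-(1+\rho)\cos v]\cos(qx\sin v)}{1+\rho-2q\cos v},
\end{equation}
and we shall see that this factor is $1$. Likewise, the $\nu_m$ are the positive roots of $(\frac{2i\nu+1}{2i\nu-1})^2=e^{-2i\nu X}$, and our sign $(-1)^{m+1}=-\cos(X\nu_m+2\arctan2\nu_m)$ appears in \cite{ZK} with the cosine expanded.

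\section{Proofs for the case $\rho<1$}

We shall often use
\begin{equation}\label{B}
1-|B|^2=\frac{(1-\rho)(1-|z|^2)}{|1-qz|^2}.
\end{equation}
Thus $|B|<1$ in the unit disc, and $|R|\le|B|^2<1$ in the half of the disc where $\Re z\ge0$. Define
\[
g(z)=\frac{(1-z^2)^2}{z(1-qz)^2},\qquad \Phi_n(z)=q(t+nx)z+\frac{q(t-(n+1)x)}z,\qquad K=q(1-\rho)\,g\,e^{\Phi_0}.
\]
Then $KR^n=q(1-\rho)gB^{2n}e^{\Phi_n}$, and (\ref{L}) gives
\begin{equation}\label{ds}
e^{st}L(s)\,ds=-e^{x-(1+\rho)t}\frac K{1-R}\,\frac{dz}z .
\end{equation}
For $b<1$ let $\mathcal E_b$ be the image of $|z|=b$. It is an ellipse around $J$, which we orient positively. The map $z\mapsto s$ takes the clockwise circle to $\mathcal E_b$, and this absorbs the sign in (\ref{ds}).

\begin{lemma}\label{inv}
The law of $\mathbf V(x)$ consists of atoms of mass $(1-\rho)\rho^{k-1}e^{x-k(1+\rho)x}$ at $kx$, $k\ge1$, and a density on $t>x$. With $N=\lfloor t/x\rfloor$ and any $0<b\le1$, the density is
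\begin{equation}\label{main}
p(t|x)=\frac{e^{x-(1+\rho)t}}{2\pi i}\oint_{|z|=b}K\,(1+R+\dots+R^{N-1})\,\frac{dz}z .
\end{equation}
\end{lemma}

\begin{proof}
The integral does not depend on $b$, so take $b<1$. For $s>0$, expand (\ref{L}) in powers of $R$ and use $q/z=s+1+\rho-qz$. This gives $L=\sum_{n\ge0}e^{-(n+1)xs}h_n(s)$, where
\[
h_n=\frac{(1-\rho)(1-z^2)}{(1-qz)^2}B^{2n}e^{x-(n+1)(1+\rho)x+(2n+1)qxz}.
\]
This is analytic in $|z|<1$, so as a function of $s$ it is analytic off $J$ and at infinity. For large $s$, Cauchy's formula gives
\[
h_n(s)=h_n(\infty)+\frac1{2\pi i}\oint_{\mathcal E_b}\frac{h_n(s')}{s-s'}\,ds'.
\]
Hence $e^{-(n+1)xs}h_n(s)$ is the transform of an atom $h_n(\infty)$ at $(n+1)x$, plus the density $\frac1{2\pi i}\oint_{\mathcal E_b}e^{s'(t-(n+1)x)}h_n(s')\,ds'$ on $t\ge(n+1)x$. Since $|h_n|\le C^{n+1}$ on $|z|\le b$, the sum of these measures converges absolutely against $e^{-st}$ for large $s$. By uniqueness of Laplace transforms, it is the law of $\mathbf V(x)$. At time $t$ only the terms $n<N$ are present, and returning to the variable $z$ gives (\ref{main}).
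\end{proof}

On the circle $z=be^{i\phi}$ we have $\Re\Phi_n(z)=\Phi_n(b)\cos\phi$. For $n<N$ the coefficient of $1/z$ in $\Phi_n$ is nonnegative, so $\Phi_n(b)\ge qtb$. Therefore
\begin{equation}\label{bound}
\Re\Phi_n(be^{i\phi})\le\Phi_0(b)-nqx(b^{-1}-b)-qtb(1-\cos\phi),\qquad 0\le n<N .
\end{equation}
To prove uniformity we may pass to subsequences, so we assume from now on that the scaled variables converge.

\medskip\noindent\textbf{Cases 1 and 2: the radius $b=\sqrt{1-x/t}$.}
On this circle $\Phi_0=\Lambda\cos\phi$, with $\Lambda=2qtb=2q\sqrt{t(t-x)}$. The term $n=0$ of (\ref{main}) is $q(1-\rho)e^{x-(1+\rho)t}$ times
\begin{equation}\label{zero}
\frac1{2\pi}\int_{-\pi}^\pi g(be^{i\phi})e^{\Lambda\cos\phi}d\phi .
\end{equation}
In case 2, $b$ stays away from $0$ and $1$, and Laplace's method shows that (\ref{zero}) is asymptotic to $g(b)e^\Lambda/\sqrt{2\pi\Lambda}$. By (\ref{bound}), the terms $n\ge1$ add only $O(e^{\Lambda-cx})$ to it, for some $c>0$. This is (\ref{c2}).

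In case 1 we have $N=1$, $b\to0$ and $\Lambda$ bounded. Since $g(z)=1/z+O(1)$, the integral (\ref{zero}) equals $I_1(\Lambda)/b+O(1)$, and $I_1(\Lambda)/b\ge\Lambda/(2b)=qt\to\infty$. As $t-x\to0$, this is (\ref{c1}). Both arguments remain uniform as $\rho\uparrow1$.

\medskip\noindent\textbf{Case 3: the radius $b=e^{-1/x}$.}
Put $z=e^{-w/x}$ with $w=1+iy$, and let $A=q(2t-x)$. Then $M=e^{x-(1+\rho)t+A}$, and (\ref{main}) becomes
\begin{equation}\label{diff}
p(t|x)=\frac{q(1-\rho)M}x\sum_{n<N}\frac1{2\pi}\int_{-\pi x}^{\pi x}gB^{2n}e^{\Phi_n-A}\,dy .
\end{equation}
Here $\Phi_n=A\cosh(w/x)-(2n+1)qx\sinh(w/x)$. From this and (\ref{bound}),
\begin{equation}\label{dom}
e^{\Phi_n-A}\to e^{qaw^2-(2n+1)qw},\qquad |e^{\Phi_n-A}|\le Ce^{-2qn-cy^2}.
\end{equation}
The limiting integrals are Gaussian:
\begin{equation}\label{gauss}
\sum_{n\ge0}\frac1{2\pi}\int_{-\infty}^\infty e^{qaw^2-(2n+1)qw}dy=\frac{S(a/q)}{4q},
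\end{equation}
where
\begin{equation}\label{S}
S(a)=\frac2{\sqrt{\pi a}}\sum_{n\ge0}e^{-(2n+1)^2/(4a)}=1+2\sum_{m\ge1}(-1)^me^{-\pi^2m^2a}
\end{equation}
by Poisson summation. Now $B\to1$, $x^2g\to4w^2/(1-q)^2$ and $x^2|g|\le C|w|^2$. The factor $w^2$ is produced by applying $q^{-1}\partial_a$ to (\ref{gauss}). So dominated convergence gives
\[
x^3p(t|x)/M\to\kappa\,S'(a/q)/\rho .
\]
The two series in (\ref{S}) yield (\ref{c3a}) and (\ref{c3b}). The limit is not zero: if $2a<q$ the terms of (\ref{c3a}) are positive, and otherwise those of (\ref{c3b}) alternate and decrease strictly in size.

\medskip\noindent\textbf{The dominant pole.}
As observed in \cite{ZK}, (\ref{L}) is unchanged by $z\mapsto1/z$, so $L$ is meromorphic in $s$. Indeed $1/L$ is entire, because $R(\pm1)=1$. For $z=e^{iv}$ we have $s=2q\cos v-1-\rho$, $B=e^{i\beta}$ and $R=e^{2i\theta}$, where
\[
\beta(v)=2\arctan\Big(\kappa\tan\frac v2\Big),\qquad
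\beta'(v)=\frac{1-\rho}{1+\rho-2q\cos v},\qquad
\theta(v)=qx\sin v+\beta(v).
\]
In these terms
\begin{equation}\label{trig}
L=\beta'(v)\,e^{(1-q\cos v)x}\frac{\sin v}{\sin\theta(v)},\qquad
G(v)=\frac{2q\beta'(v)\sin^2v}{\theta'(v)}e^{(1-q\cos v)x}.
\end{equation}
Since $ds/dv=-2q\sin v$, a simple root of $\theta(v)=m\pi$ with $\sin v\ne0$ gives a simple pole of $L$ with residue $(-1)^{m+1}G(v)$. The factor (\ref{extra}) is $-\cos\theta(v)$, which is $1$ when $\theta=\pi$. To the left of $J$ we continue analytically along $v=\pi+iu$, where
\[
\theta=\pi+i\psi(u),\qquad \psi(u)=\log\frac{1+qe^{-u}}{q+e^{-u}}-qx\sinh u .
\]

\begin{lemma}\label{pole}
The number $r_*=r_*(x)$ is a simple pole of $L$ with residue $F(x)>0$. Every other pole has real part less than $r_*$. Moreover $\rho<e^{(1+\rho+r_*)x}$.
\end{lemma}

\begin{proof}
We first move leftwards along the real axis. To the right of $J$ we have $|R|<1$, so there is no pole. The derivative $\theta'$ increases with $\cos v$ for $\cos v\le1$, and $\psi'(u)=\theta'(\pi+iu)$. Hence $\theta$ is strictly concave on $[0,\pi]$ and $\psi$ is strictly concave on $[0,\infty)$. Also
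\[
\theta(0)=\psi(0)=0,\qquad\theta(\pi)=\pi,\qquad\psi(\infty)=-\infty,\qquad\theta'(\pi)=\psi'(0)=q(x_*-x).
\]
Equations (\ref{rootv}) and (\ref{rootu}) say that $\sin\theta=0$ and $\psi=0$. We can now read off the first pole from (\ref{trig}).
\begin{itemize}
\item If $x>x_*$, then $\theta$ first reaches $\pi$ at $v(x)<\pi$, and $\theta'>0$ on $[0,v(x)]$.
\item If $x<x_*$, then $\theta'>0$ on $[0,\pi]$ and $J$ contains no pole. The function $\psi$ is positive up to its only positive zero $u(x)$, where $\psi'<0$.
\item If $x=x_*$, then $\theta'>0$ on $[0,\pi)$ and $\theta-\pi$ has a triple zero at $\pi$, with $\theta'''(\pi)=\beta'(\pi)(1+4q+\rho)/(1+q)^2$. Since $s-r_*\sim q(v-\pi)^2$, the pole is simple, with residue $6q\beta'(\pi)e^{(1+q)x}/\theta'''(\pi)$.
\end{itemize}
In each case the largest real pole is $r_*$, and its residue is $F(x)>0$.

Now take a vertical line $\Re s=-1-\rho-2q\alpha\ge r_*$. On it write $z=e^{-u+iv}$ and $\tau=\tanh u$, so that $\alpha=-\cosh u\cos v$. We claim that $|R|<1$ at the nonreal points of the line. For $\alpha\le0$ this follows from (\ref{B}), so let $\alpha>0$. We have
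\[
|R|=|B|^2e^{2qx\alpha\tau},\qquad \frac{1-|B|^2}{1+|B|^2}=\frac{(1-\rho)\tau}{1+\rho+2q\alpha(1-\tau^2)} .
\]
So for $\tau>0$, the sign of $1-|R|$ is that of
\[
Q(\tau)=\frac{1-\rho}{1+\rho+2q\alpha(1-\tau^2)}-\frac{\tanh(qx\alpha\tau)}\tau ,
\]
and $Q$ is strictly increasing on $[0,1]$. Along the line $\cosh u\ge\max(1,\alpha)$, with equality only at the real point. It therefore suffices to know that $Q\ge0$ at that point. If $\alpha\le1$ its value is $Q(0)=\theta'(v)\ge0$. If $\alpha>1$ then $R=e^{-2\psi(u)}\le1$ there. This proves the claim, and so the line contains no nonreal pole.

The last assertion says that $\rho<e^{-2qx\alpha}$ for the line through $r_*$. This is trivial if $\alpha\le0$, and otherwise it is the inequality $Q(1)>0$.
\end{proof}

\noindent\textbf{Case 4: a small fixed radius.}
As $z\to0$ we have $B^2e^{2qxz}\to\rho$. By Lemma \ref{pole} we can choose $b$, and then $\gamma<r_*$, with the following properties. The ellipse $\mathcal E_b$ meets no pole and encloses $r_*$, the finitely many other poles inside it have $\Re s<\gamma$, and
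\[
|B^2e^{2qxz}|<e^{(1+\rho+\gamma)x}\qquad\text{on }|z|=b .
\]
Summing the progression in (\ref{main}) and using (\ref{ds}), we get
\[
p(t|x)=\frac1{2\pi i}\oint_{\mathcal E_b}e^{st}L(s)\,ds-\frac{e^{x-(1+\rho)t}}{2\pi i}\oint_{|z|=b}\frac{KR^N}{1-R}\frac{dz}z .
\]
Cutting the ellipse along $\Re s=\gamma$ shows that the first term is $F(x)e^{r_*t}+O(e^{\gamma t})$. Since $0\le t-Nx<x$, we have $\Phi_N=2Nqxz+O(1)$ on the circle, so the second term is $O(e^{\gamma t})$. Thus
\[
p(t|x)=F(x)e^{r_*(x)t}+O(e^{\gamma t}).
\]
By Rouch\'e's theorem for $1/L$, the same $b$ and $\gamma$ serve for all nearby $x$, which gives the uniformity.

It remains to expand $r_*$. As $x\to\infty$, the inequality $\theta(v)\ge qx\sin v$ gives $v(x)=O(1/x)$, and then $\pi=\theta(v)=(qx+\kappa)v+O(x^{-2})$. Substituting in $r_*=-(1-q)^2-qv^2+O(v^4)$ gives (\ref{rlarge}).

For $x\to0$ put $Y=qxe^u$, so that $r_*=-1-\rho-Y/x-\rho x/Y$. Equation (\ref{rootu}) becomes
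\[
Y=\ell+\frac{\rho x^2}Y+2\log\frac{Y+\rho x}{Y+x}.
\]
By the implicit function theorem it has the solution
\[
Y=\ell-\frac{2(1-\rho)}\ell x+\Big[\frac\rho\ell+\frac{1-\rho^2}{\ell^2}-\frac{4(1-\rho)^2}{\ell^3}\Big]x^2+O(x^3).
\]
This has $u>0$ for small $x$, so it is the required root, and (\ref{rsmall}) follows. Theorem \ref{th1} is proved.\qed

\section{Proofs for the case $\rho\approx1$}

Most of Theorem \ref{th2} follows from the estimates already made.

\medskip\noindent\textbf{Cases 1, 3 and 4.}
At $q=1$ the function $L/(1-\rho)$ becomes (\ref{h1}), and the inversion in Lemma \ref{inv} applies to it with $b<1$. Dividing (\ref{main}) by $\epsilon$ and letting $q\to1$ gives case 1. The limit is positive, because at $q=1$ each term $gB^{2n}e^{\Phi_n}=(1+z)^2z^{-1}e^{\Phi_n}$ with $n<N$ has constant coefficient at least $2$. Cases 3 and 4 are (\ref{c1}) and (\ref{c2}), which hold uniformly as $\rho\uparrow1$, with $q=1-\epsilon/2+O(\epsilon^2)$.

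\medskip\noindent\textbf{Cases 5, 6(a) and 6(b).}
Here $x\to\infty$ and $t/x^2=O(1)$, so (\ref{diff}) and (\ref{dom}) apply, with $q\to1$. Since $|1-z|\le2|1-qz|$ in the disc, $g$ is bounded on the circle, and we can again use dominated convergence. In case 5 we have $x(1-q)\to0$, so $g\to4$, $B^2\to1$ and $M\to1$. By (\ref{gauss}), $p(t|x)\sim(\epsilon/x)S(T/Z^2)$, which is (\ref{h5}).

In case 6 we have $x(1-q)\to X/2$. With $w=X\omega$ we obtain
\[
\frac{p(t|x)}{\epsilon^2}\to f=\frac{e^{X/2-\Theta/4}}{2\pi i}\sum_{n\ge0}\int_{\Re\omega=1/X}\frac{16\omega^2}{(1+2\omega)^2}\Big(\frac{1-2\omega}{1+2\omega}\Big)^{2n}e^{\Theta\omega^2-(2n+1)X\omega}d\omega .
\]
Summing the series and putting $\xi=\omega^2$ gives (a) along a parabola. This may be straightened to $Br$, since $H$ is analytic off $(-\infty,0]$ and is $O(|\xi|^{-1/2}e^{-X\Re\sqrt\xi})$ to the right of the parabola. If instead we put $\omega=\zeta/h-1/2$, the $n$th term becomes
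\[
\frac{e^{(n+1)X}}{2\pi i}\int_{Br}\Big(\frac4h-\frac4\zeta+\frac h{\zeta^2}\Big)\Big(1-\frac h\zeta\Big)^{2n}e^{\zeta^2/2-z_n\zeta}d\zeta .
\]
Then (b) follows from the binomial theorem and the standard integral \cite[\S12.5]{DLMF}
\[
\frac1{2\pi i}\int_{Br}\zeta^ke^{\zeta^2/2-z\zeta}d\zeta=\frac{e^{-z^2/4}}{\sqrt{2\pi}}D_k(z).
\]

We must also check that $f>0$. The function
\[
1/H(\xi)=e^{-X/2}\big[\cosh(X\sqrt\xi)+(\xi+\tfrac14)\sinh(X\sqrt\xi)/\sqrt\xi\big]
\]
is entire of order $1/2$ and equals $1$ at $\xi=1/4$. Its zeros are negative, because $|1-2\omega|<|1+2\omega|$ for $\Re\omega>0$. By Hadamard's theorem, $H(s+\frac14)=\prod_j(1+s/\lambda_j)^{-1}$ with $\lambda_j>0$ and $\sum1/\lambda_j<\infty$. So $f$, as a function of $\Theta$, is the density of a convergent sum of independent exponential variables, and is positive for $\Theta>0$.

\medskip
For the remaining statements we need a residue expansion that is uniform in $\rho$ and $x$. The function $\theta$ increases on $[0,\pi/2]$. Let $v_m$ be the root of $\theta=m\pi$ in $(0,\pi/2)$, when it exists, and put $s_m=2q\cos v_m-1-\rho$. Since $0<\beta<\pi$,
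\begin{equation}\label{vm}
(m-1)\pi<qx\sin v_m<m\pi .
\end{equation}

\begin{lemma}\label{unif}
For all $0<\rho<1$ and $t>x>0$, with an absolute implied constant,
\begin{equation}\label{spec}
p(t|x)=\sum_{v_m<\pi/3}(-1)^{m+1}G(v_m)e^{s_mt}+O\big((t+t/x)\,e^{x-(1+\rho-q)t}\big).
\end{equation}
The terms of the sum satisfy $\sin^2v_m\le|s_m|$ and
\begin{equation}\label{term}
0<G(v_m)e^{s_mt}\le\frac{4(1-\rho)M}x\,\frac{\sin^2v_m}{|s_m|}\,e^{-(m-1)^2t/x^2}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the factor $e^{x-(1+\rho)t}$ and start from (\ref{main}) with $b=1$. On the unit circle $|R|=1$ and $|s|=|z-q|^2=|1-qz|^2\ge\sin^2v$, so $|K|\le4e^{A\cos v}$. At a cost of $O(N)$ we may therefore delete the left half of the circle, and multiply the integrand on the right half by
\[
\chi=1-e^{-A(z+1/z)/2}.
\]
Deform the right half into the path $\Gamma$ that runs straight from $-i$ to $-i/2$, along the right half of $|z|=1/2$, and straight from $i/2$ to $i$. Then write the progression as $(1-R^N)/(1-R)$.

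On $\Gamma$ we have $|\chi|\le A|z+1/z|/2\le2A(1-|z|^2)$ and $|1-R|\ge1-|B|^2$. By (\ref{B}), it follows that $(1-\rho)g\chi/(1-R)=O(t)$. Also $\Re\Phi_N\le qt$ on $\Gamma$, because $Nx\le t<(N+1)x$. So the part containing $R^N$ is $O(te^{qt})$.

By (\ref{ds}), the other part is the integral of $e^{st}L\chi$ around the right half of the interior of $\mathcal E_{1/2}$. The factor $\chi$ is entire in $s$, and it cancels the simple pole that $L$ may have on this contour, at $s=-1-\rho$. Since $|R|<1$ in the right half of the disc, the poles inside are exactly the $s_m$. By (\ref{vm}) there are at most $1+x$ of them. By (\ref{trig}) they contribute
\[
(-1)^{m+1}\frac{2q\beta'(v_m)\sin^2v_m}{\theta'(v_m)}\big(e^{A\cos v_m}-1\big),
\]
where the fraction is at most $2$. Dropping the $-1$, and the terms with $v_m\ge\pi/3$, costs $O((1+x)e^{qt})$. This proves (\ref{spec}).

For (\ref{term}), use $\beta'(v_m)=(1-\rho)/|s_m|$ and $\theta'(v_m)\ge qx/2$, together with $A(1-\cos v_m)\ge\frac12qt\sin^2v_m\ge(m-1)^2t/x^2$.
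\end{proof}

\noindent\textbf{Case 2.}
The remainder in (\ref{spec}) and the terms $m\ge2$ are $O(e^{-ct})$. Since $\beta(v)\to\pi$ for each $v>0$, we have $v_1\to0$. The equation $\theta=\pi$ reads $\tan(\frac12qx\sin v)\tan\frac v2=\epsilon/(1+q)^2$, and Taylor expansion gives
\[
qv_1^2=\frac\epsilon x\Big[1+\Big(\frac12-\frac x{12}+\frac1{12x}\Big)\epsilon+O(\epsilon^2)\Big].
\]
Consequently
\[
s_1=-\frac\epsilon x\Big[1+\frac{x+3}6\epsilon+O(\epsilon^2)\Big],\qquad
G(v_1)=\frac\epsilon x\Big[1+\frac{x+3}3\epsilon+O(\epsilon^2)\Big],
\]
and $G(v_1)e^{s_1t}$ is (\ref{h2}). Now integrate (\ref{spec}) over $(T/\epsilon,\infty)$, where the atoms have exponentially small mass. We get
\[
\Pr[\mathbf V(x)>T/\epsilon]=e^{-T/x}\Big[1+\frac{x+3}6\Big(1-\frac Tx\Big)\epsilon\Big]+O(\epsilon^2),
\]
which is the assertion about $\delta(T)$.

\medskip\noindent\textbf{Case 6(c) and the scale $\Theta=\sigma/\epsilon$.}
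The substitution $\kappa\tan(v/2)=2\nu$ gives exactly
\[
\theta=\frac{1-\kappa^{-2}}{1+4\nu^2\kappa^{-2}}\,X\nu+2\arctan2\nu,\qquad
s=-(1-q)^2\frac{1+4\nu^2}{1+4\nu^2\kappa^{-2}}.
\]
Here $\kappa^{-1}\sim\epsilon/4$ and $(1-q)^2=\frac14\epsilon^2(1+\frac12\epsilon+O(\epsilon^2))$. For each $m$, the root of $\theta=m\pi$ is therefore $\nu=\nu_m+O(\epsilon^2)$. This gives (\ref{rtilde}) for $\widetilde r_m=s_m/\epsilon^2$. It also gives $v_m\sim\epsilon\nu_m$, and so $(-1)^{m+1}G(v_m)\sim\epsilon^2\widetilde F_m$.

By (\ref{term}), the $m$th term of (\ref{spec}) is at most $C\epsilon^2e^{-(m-1)^2\Theta/X^2}$ in size, and the remainder is $O(e^{-c\Theta/\epsilon^2})$. For $\Theta=O(1)$, dominated convergence gives (c). For $\Theta=\sigma/\epsilon$, fix $m_0$ with $m_0^2/X^2>\nu_1^2+1$. The same bound makes the terms $m>m_0$ negligible compared with the first. So are the terms $2\le m\le m_0$, because $\nu_m>\nu_1$. Theorem \ref{th2} is proved.\qed

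\section{Discussion}

The delays in Lemma \ref{inv} have a simple meaning. The sojourn time is exactly $kx$ if the customer finds $k-1$ others, each needing more than $x$ further units of service, and nobody arrives during the next $kx$ units of time. These atoms are what keep the Bromwich integral from converging. Once the delays are separated, every contour is compact, and the condition $t\ge(n+1)x$ for a term to be present is just what makes (\ref{bound}) true.

Lemma \ref{unif} also covers the region between cases 3 and 4 of Theorem \ref{th1}. Fix $\rho$, and let $x\to\infty$ with $t/x^2\to\infty$. Then $xv_m\to m\pi/q$ for each $m$, and $G(v_m)\sim2\pi^2m^2\kappa e^{(1-q)x}/(\rho x^3)$. By (\ref{vm}) and (\ref{term}), the $m$th term is $O(m^2x^{-3}Me^{-(m-1)^2t/x^2})$. As in the last paragraph of section 4, the first term dominates, so
\[
p(t|x)\sim\frac{2\pi^2\kappa}{\rho x^3}\,e^{(1-q)x+r_*(x)t}.
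\]
If also $t=o(x^4)$, we may replace $r_*$ by the three terms of (\ref{rlarge}). This proves the matching formula (2.13) of \cite{ZK} for $t^{1/4}\ll x\ll t^{1/2}$. That range includes the scale $x\asymp t^{1/3}$, from which Zhen and Knessl recover Flatto's formula.

\end{document}
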